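\documentclass[10pt]{article}

\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\def\M{{\mathcal{M}}}
\def\A{{\mathcal{A}}}
\def\B{{\mathcal{B}}}
\def\I{{\mathcal{I}}}
\def\T{{\mathcal{T}}}
\def\X{{\mathcal{X}}}
\def\Y{{\mathcal{Y}}}
\def\Z{{\mathcal{Z}}}
\def\argmin{\mathop{\rm arg\,min}}

\title{\sf A short convergence proof for the\\ proximal-proximal gradient algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Pong proved that the iterates of the proximal alternating minimization algorithm converge, and deduced the same
  for the proximal-proximal gradient algorithm. His theorem allows a singular proximal term and
  a relaxation of the multiplier alone. We give a short, self-contained proof of the full statement.
  One iteration is a Lipschitz map from a seminorm to the norm, so all estimates can be made in the seminorm,
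  and there the only estimate needed is the completion of one square. The proof also enlarges the range of
  the relaxation factor to $0<\gamma<2-\beta L/2$, where $\beta$ is the stepsize and $L$ is the smoothness constant,
  and it recovers Pong's complexity bounds.
\end{abstract}

\section{Introduction}

Let $\Z$ and $\Y$ be finite dimensional Hilbert spaces. The problem of interest is
\begin{equation}\label{primal}
  \min_z\ F(z):=h(z)+P(\M z-b).
\end{equation}
Here $h$ is convex with an $L$-Lipschitz gradient, $L>0$, the function $P$ is proper, closed and convex,
$\M:\Z\to\Y$ is linear and nonzero, and $b\in\Y$. Our standing assumptions on \eqref{primal} are that it has a minimizer and that
\begin{equation}\label{CQ}
  ({\rm Range}(\M)-b)\cap{\rm ri}({\rm dom}\,P)\neq\emptyset.
\end{equation}

The proximal-proximal gradient (PPG) algorithm of Pong \cite{Pong13} takes $\beta,\gamma>0$ and $\tau\ge\beta\|\M^*\M\|$,
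sets $\T=\tau\I-\beta\M\M^*\succeq0$, and iterates from any $(y^0,z^0)$ by
\begin{equation}\label{PPG}
\left\{
\begin{aligned}
 y^{t+1}&={\rm prox}_{\tau^{-1}P^*}\left(\frac{\T y^t-b+\M(z^t-\beta\nabla h(z^t))}{\tau}\right),\\
 z^{t+1}&=z^t-\gamma\beta(\nabla h(z^t)+\M^*y^{t+1}).
\end{aligned}
\right.
\end{equation}
By \cite[Theorem~3]{Pong13}, the iterates converge to primal and dual solutions whenever
\begin{equation}\label{oldrange}
  0<\beta<\frac2L\quad{\rm and}\quad 0<\gamma<1+\min\left\{\frac12,\frac1{\beta L}-\frac12\right\}.
\end{equation}
This is a special case of the main theorem of that paper, \cite[Theorem~1]{Pong13}, which concerns a proximal version
of Tseng's alternating minimization algorithm (AMA) \cite{Tse91}.

For $\gamma=1$, the iteration \eqref{PPG} was also found in \cite{LV11} (for least squares) and in \cite{CHZ13,DST15};
see \cite{LY21} for an analysis that permits smaller $\tau$. A quick way to prove its convergence is to recognize it
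as a forward-backward method in a new metric and to quote the theorem for that method; see \cite{CCPV14} and \cite[Section~3]{CKCH23}.
This requires $\T\succ0$, which excludes the natural choice $\tau=\beta\|\M^*\M\|$. Moreover, the relaxation it provides
acts on both variables, whereas $\gamma$ in \eqref{PPG} acts on $z$ only. An abstract study of forward-backward methods with
singular metrics and relaxation operators can be found in \cite{Xue21}.

Another way is to estimate the iterates directly. This is done in \cite{Pong13}, and in \cite{BBCW19} for a
proximal AMA in Hilbert spaces with variable metrics and additional smooth terms. In our setting, the latter result covers $\gamma=1$,
and assumes that the proximal term is positive definite or that the second constraint map is injective.
We know of no proof of the whole of \cite[Theorem~1]{Pong13} other than the original one.

In this paper, we prove that theorem from two inequalities, \eqref{lip} and \eqref{descent} below, one for each of its hypotheses.
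The proof has no case distinctions, treats the three variables together, and quotes no convergence theorem.
Its ingredients have precedents. The seminorm is Pong's, the completed square is the usual one for forward-backward methods,
and Lipschitz continuity from a seminorm to the norm was used by Bredies, Chenchene, Lorenz and Naldi
\cite[Proof of Theorem~2.9]{BCLN22} for degenerate proximal point methods; see also \cite{BR19}.
Our contribution is to show that, combined, they give the full theorem and make most of the original estimates unnecessary.

Section~\ref{sec:not} lists the textbook facts we use, and Section~\ref{sec:mot} explains the idea.
The main theorem is proved in Section~\ref{sec:AMA}, followed by the complexity bounds.
Section~\ref{sec:PPG} treats the PPG algorithm and compares the proof with earlier ones. Section~\ref{sec:end} concludes.

\subsection{Notations}\label{sec:not}

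Our notation follows \cite{Pong13}. All spaces are finite dimensional real Hilbert spaces, and $\I$ is the identity map.
For self-adjoint maps, $\succeq$ and $\succ$ refer to the semidefinite order, and $\|y\|_\T^2:=\langle y,\T y\rangle$ when $\T\succeq0$.
For a proper closed convex function $\phi$, we write $\phi^*$ for its conjugate, $\partial\phi$ for its subdifferential, and
${\rm prox}_\phi(v)$ for the minimizer of $\phi+\frac12\|\cdot-v\|^2$. We have $\partial\phi^*=(\partial\phi)^{-1}$ by \cite[Theorem~23.5]{Roc70}.

We say that $\phi$ has {\em modulus} $\Sigma\succeq0$ if
\begin{equation}\label{modulus}
  \langle p_1-p_2,v_1-v_2\rangle\ge\|v_1-v_2\|_\Sigma^2\quad{\rm whenever}\ \ p_1\in\partial\phi(v_1),\ p_2\in\partial\phi(v_2).
\end{equation}
Every such $\phi$ has modulus $0$. If $\phi$ has modulus $\Sigma\succ0$, then it is strongly convex; more precisely,
$\phi-\frac12\|\cdot\|_\Sigma^2$ is convex (\cite[Exercise~12.59]{RW98}, in the inner product defined by $\Sigma$).
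In this case $\phi-\langle p,\cdot\rangle$ has a unique minimizer for each $p$. This minimizer is a Lipschitz function of $p$,
by \eqref{modulus} and the Cauchy--Schwarz inequality.

\section{Motivations}\label{sec:mot}

Progress of \eqref{PPG} is naturally measured by the quadratic form $\|y\|_\T^2+\frac1{\gamma\beta}\|z\|^2$.
When $\T$ is singular, this form misses part of $y$, and further estimates seem necessary to control that part.
However, \eqref{PPG} depends on $y^t$ only through $\T y^t$, so the iteration ignores whatever the form misses.
Points that are close in the seminorm are therefore close in norm one step later.

To see why the form decreases, put $r=\nabla h(z^t)+\M^*y^{t+1}$. The $y$-update says that
\[
  \M(z^t-\beta r)-b+\T(y^t-y^{t+1})\in\partial P^*(y^{t+1}).
\]
Thus the nonsmooth part is handled at $z^t-\beta r$, while the gradient is taken at $z^t$. We shall refer both parts to
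$z^t-\beta r$, at a cost of $\frac{\beta^2L}{4}\|r\|^2$ for the smooth part. This comparison does not involve $\gamma$,
so relaxing $z$ alone causes no extra work.

\section{The proximal alternating minimization algorithm}\label{sec:AMA}

We now turn to the more general problem
\begin{equation}\label{twoblock}
  \min_{x,y}\ f(x)+g(y)\quad{\rm s.t.}\quad \A x+\B y=c,
\end{equation}
with linear maps $\A:\X\to\Z$ and $\B:\Y\to\Z$, and $c\in\Z$. The functions $f$ and $g$ are proper, closed and convex,
with moduli $\Sigma_f\succ0$ and $\Sigma_g\succeq0$. The algorithm of \cite[Section~3]{Pong13} is the following.

\begin{center}
\fbox{\parbox{5.7in}{
{\bf Proximal AMA for \eqref{twoblock}}

\smallskip
Choose $\beta>0$, $\gamma>0$, $\T\succeq0$ and $(y^0,z^0)\in\Y\times\Z$. For $t=0,1,\ldots$, compute
\begin{equation*}
\left\{
\begin{aligned}
x^{t+1}&=\argmin_x\left\{f(x)-\langle z^t,\A x\rangle\right\},\\
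y^{t+1}&=\argmin_y\left\{g(y)-\langle z^t,\B y\rangle+\frac\beta2\|\A x^{t+1}+\B y-c\|^2+\frac12\|y-y^t\|_\T^2\right\},\\
z^{t+1}&=z^t-\gamma\beta(\A x^{t+1}+\B y^{t+1}-c).
\end{aligned}
\right.
\end{equation*}
}}
\end{center}

As in \cite{Pong13}, we assume that the optimality system is solvable:
\begin{itemize}
  \item[\bf A1.] Some $(\bar x,\bar y,\bar z)\in\X\times\Y\times\Z$ satisfies
  \begin{equation}\label{KKT}
    \A^*\bar z\in\partial f(\bar x),\quad \B^*\bar z\in\partial g(\bar y),\quad \A\bar x+\B\bar y=c.
  \end{equation}
\end{itemize}
Under \eqref{KKT}, the pair $(\bar x,\bar y)$ is feasible and minimizes the Lagrangian $f(x)+g(y)-\langle\bar z,\A x+\B y-c\rangle$.
By weak duality, it solves \eqref{twoblock} and $\bar z$ solves the dual problem.

We write $w^t=(x^t,y^t,z^t)$, with $x^0$ arbitrary, and define a seminorm on triples $w=(x,y,z)$ by
\[
  |w|^2:=\|y\|_\T^2+\frac1{\gamma\beta}\|z\|^2.
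\]

\begin{theorem}\label{thm:AMA}
Assume {\bf A1} and the following two conditions:
\begin{itemize}
  \item[\rm(i)] $\Sigma_g+\T+\beta\B^*\B\succ0$;
  \item[\rm(ii)] there is $L>0$ with $\A^*\A\preceq L\Sigma_f$ and $\sigma:=2-\gamma-\frac{\beta L}2>0$.
\end{itemize}
Then the iterates $(x^t,y^t,z^t)$ of the proximal AMA are well defined and converge to a solution of \eqref{KKT}.
Hence the limit of $(x^t,y^t)$ solves \eqref{twoblock}, and the limit of $z^t$ solves its dual.
\end{theorem}

\begin{proof}
Denote one iteration by $w\mapsto w^+$. Its two subproblems minimize
\[
  f-\langle\A^*z,\cdot\rangle\quad{\rm and}\quad
  g+\tfrac12\|\cdot\|^2_{\T+\beta\B^*\B}-\langle\T y+\B^*(z-\beta(\A x^+-c)),\cdot\rangle.
\]
Both are strongly convex, the second by (i), and $w$ enters only through the linear terms. So $w^+$ is a well-defined
Lipschitz function of $(\T y,z)$. Since $\|\T y\|^2\le\|\T\|\,\|y\|_\T^2$, there is a constant $C$ with
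\begin{equation}\label{lip}
  \|w^+-v^+\|\le C|w-v|\quad\mbox{for all triples $w$ and $v$}.
\end{equation}
With $r:=\A x^++\B y^+-c$, the triple $w^+$ is characterized by
\begin{equation}\label{step}
  \A^*z\in\partial f(x^+),\quad \B^*(z-\beta r)+\T(y-y^+)\in\partial g(y^+),\quad z^+=z-\gamma\beta r.
\end{equation}
In particular, the fixed points of the iteration are exactly the solutions of \eqref{KKT}.

Let $\bar w$ be any fixed point. Put $u:=z-\beta r-\bar z$ and $a:=\A(x^+-\bar x)$, so that $\B(y^+-\bar y)=r-a$.
Applying \eqref{modulus} to \eqref{step} and \eqref{KKT}, and using $\A^*\A\preceq L\Sigma_f$, we get
\begin{gather*}
  \langle u,a\rangle\ \ge\ \tfrac1L\|a\|^2-\beta\langle r,a\rangle\ \ge\ -\tfrac{\beta^2L}{4}\|r\|^2,\\
  \langle u,r-a\rangle+\langle\T(y-y^+),y^+-\bar y\rangle\ \ge\ 0.
\end{gather*}
Expanding the squares below and inserting the sum of these two lines gives
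\begin{align}
  |w-\bar w|^2-|w^+-\bar w|^2
  &=2\langle u,r\rangle+2\langle\T(y-y^+),y^+-\bar y\rangle+(2-\gamma)\beta\|r\|^2+\|y-y^+\|_\T^2\label{expand}\\
  &\ge\sigma\beta\|r\|^2+\|y-y^+\|_\T^2\ \ge\ \min\{\sigma/\gamma,1\}\,|w-w^+|^2.\label{descent}
\end{align}

Hence $|w^t-\bar w|$ is nonincreasing and, on summing over $t$, we see that $|w^{t+1}-w^t|\to0$.
By \eqref{lip}, the sequence $\{w^t\}$ is bounded and $\|w^{t+2}-w^{t+1}\|\to0$. It thus has a cluster point,
which is a fixed point because the iteration is continuous. Take this point as $\bar w$.
The nonincreasing sequence $|w^t-\bar w|$ then has a subsequence tending to zero, and so
$\|w^{t+1}-\bar w\|\le C|w^t-\bar w|\to0$.
\end{proof}

\begin{remark}\label{rem:range}
Theorem~\ref{thm:AMA} contains \cite[Theorem~1]{Pong13}. The only difference is that, in place of {\rm(ii)},
that theorem asks for $\mu>0$ with $2\Sigma_f-(\beta+\mu)\A^*\A\succ0$ and $\gamma<1+\frac{\min\{\beta,\mu\}}{2\beta}$.
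Then {\rm(ii)} holds with $L=\frac2{\beta+\mu}$, because
\begin{equation}\label{compare}
  1+\frac{\min\{\beta,\mu\}}{2\beta}=1+\frac{\mu}{2\max\{\beta,\mu\}}\le1+\frac\mu{\beta+\mu}=2-\frac\beta{\beta+\mu}.
\end{equation}
\end{remark}

The convergence proof is now complete. We add that the same computation gives complexity bounds, which are not needed for
Theorem~\ref{thm:PPG} below. As in \cite[Theorem~2]{Pong13}, and as developed systematically in \cite{DY26},
the descent inequality controls the error term in the estimate of the objective.
The $O(1/N)$ bound on infeasibility comes from the standard device of summing the multiplier updates.

\begin{theorem}\label{thm:rate}
In the setting of Theorem~\ref{thm:AMA}, let $\bar w=(\bar x,\bar y,\bar z)$ solve \eqref{KKT} and put $D:=|w^0-\bar w|$.
For $N\ge1$, the averages $(\bar x^N,\bar y^N):=\frac1N\sum_{t=1}^N(x^t,y^t)$ satisfy
\begin{equation}\label{feas}
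  \|\A\bar x^N+\B\bar y^N-c\|\le\rho_N:=\min\left\{\frac{D}{\sqrt{N\sigma\beta}},\ \frac{2D}{N\sqrt{\gamma\beta}}\right\}
\end{equation}
and, with $\kappa:=\max\{\gamma+\beta L-2,0\}/\sigma$,
\begin{equation}\label{value}
  -\|\bar z\|\rho_N\le f(\bar x^N)+g(\bar y^N)-f(\bar x)-g(\bar y)
  \le\frac1{2N}\left(\frac{\|z^0\|^2}{\gamma\beta}+\|y^0-\bar y\|_\T^2+\kappa D^2\right).
\end{equation}
\end{theorem}

\begin{proof}
Let $r^t:=\A x^t+\B y^t-c$. From \eqref{descent} we have $\sigma\beta\sum_{t\ge1}\|r^t\|^2\le D^2$ and
$\|z^t-\bar z\|\le\sqrt{\gamma\beta}\,D$. These give the two bounds in \eqref{feas}, since
\[
  \A\bar x^N+\B\bar y^N-c=\frac1N\sum_{t=1}^Nr^t=\frac{z^0-z^N}{N\gamma\beta}.
\]
The lower bound in \eqref{value} follows because $(\bar x,\bar y)$ minimizes the Lagrangian at $\bar z$.

For the upper bound, keep the notation of the previous proof. By \eqref{step}, the strong convexity of $f$ and the convexity of $g$,
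\begin{align*}
  f(x^+)-f(\bar x)&\le\langle z,a\rangle-\tfrac1{2L}\|a\|^2\le\langle z-\beta r,a\rangle+\tfrac{\beta^2L}2\|r\|^2,\\
  g(y^+)-g(\bar y)&\le\langle z-\beta r,r-a\rangle+\langle\T(y-y^+),y^+-\bar y\rangle.
\end{align*}
The identity \eqref{expand} is valid for any reference triple. Using it for $\hat w:=(\bar x,\bar y,0)$, for which $u=z-\beta r$, we obtain
\[
  2\big(f(x^+)+g(y^+)-f(\bar x)-g(\bar y)\big)\le|w-\hat w|^2-|w^+-\hat w|^2+(\gamma+\beta L-2)\beta\|r\|^2.
\]
Over the first $N$ iterations, the right-hand sides sum to at most $|w^0-\hat w|^2+\kappa D^2$.
Dividing by $2N$ and applying Jensen's inequality finishes the proof.
\end{proof}

\begin{remark}
These bounds imply those of \cite[Theorem~2]{Pong13}, including the constants. That theorem assumes
$2\Sigma_f-(\beta+\mu)\A^*\A\succeq\delta\I$ and $\gamma+\sigma_0\le1+\frac{\min\{\beta,\mu\}}{2\beta}$, with $\mu,\delta,\sigma_0>0$.
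For any $d>0$ with $d\|\A\|^2\le\delta$, we may take $L=\frac2{\beta+\mu+d}$. By \eqref{compare},
\[
  \sigma\ge\sigma_0+\frac{\beta d}{(\beta+\mu)(\beta+\mu+d)},\quad\mbox{and so}\quad
  \beta L-1\le\frac{\beta^2}{(\beta+\mu)(\beta+\mu+d)}\le\frac{\beta\sigma}d.
\]
Taking the infimum over $d$ yields $\rho_N\le D/\sqrt{N\sigma_0\beta}$ and \eqref{value} with
$\frac{\beta\|\A\|^2}\delta+\frac{\max\{\gamma-1,0\}}{\sigma_0}$ in place of $\kappa$, as stated there.
\end{remark}

\section{The proximal-proximal gradient algorithm}\label{sec:PPG}

Following \cite[Section~4]{Pong13}, we apply Theorem~\ref{thm:AMA} to the dual of \eqref{primal}, namely
\begin{equation}\label{dual}
  \min_{x,y}\ h^*(x)+P^*(y)+\langle b,y\rangle\quad{\rm s.t.}\quad x+\M^*y=0.
\end{equation}

\begin{theorem}\label{thm:PPG}
Let $\beta>0$, $0<\gamma<2-\frac{\beta L}2$ and $\tau\ge\beta\|\M^*\M\|$; every pair $(\beta,\gamma)$ in \eqref{oldrange} is allowed.
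Let $(y^t,z^t)$ be given by \eqref{PPG}, and put $x^{t+1}:=\nabla h(z^t)$.
Then $z^t$ tends to a minimizer of \eqref{primal}, and $(x^t,y^t)$ tends to a minimizer of \eqref{dual}.
\end{theorem}

\begin{proof}
Problem \eqref{dual} is \eqref{twoblock} with $f=h^*$, $g=P^*+\langle b,\cdot\rangle$, $\A=\I$, $\B=\M^*$ and $c=0$.
Here $(\partial f)^{-1}=\nabla h$ and $\T+\beta\B^*\B=\tau\I\succ0$. Thus (i) holds with $\Sigma_g=0$,
the $x$-update is $x^{t+1}=\nabla h(z^t)$, and the other two updates are \eqref{PPG}. By \cite[Theorem~2.1.5]{Nes03},
\[
  \langle\nabla h(z_1)-\nabla h(z_2),z_1-z_2\rangle\ge\tfrac1L\|\nabla h(z_1)-\nabla h(z_2)\|^2\quad\mbox{for all }z_1,z_2.
\]
So $f$ has modulus $\frac1L\I$, and (ii) holds. The system \eqref{KKT} reads
\[
  \bar x=\nabla h(\bar z),\quad\bar y\in\partial P(\M\bar z-b),\quad\bar x+\M^*\bar y=0.
\]
Under \eqref{CQ} we have $\partial F(z)=\nabla h(z)+\M^*\partial P(\M z-b)$ by \cite[Theorems~23.8 and 23.9]{Roc70}.
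Hence $\bar z$ extends to a solution of this system exactly when it minimizes $F$. This gives {\bf A1},
and Theorem~\ref{thm:AMA} gives the convergence.

It remains to check that \eqref{oldrange} is covered. Put $s=\beta L\in(0,2)$. If $s\le1$, then $\frac12\le1-\frac s2$.
If $s\ge1$, then $\frac1s-\frac12=\frac1s(1-\frac s2)\le1-\frac s2$.
\end{proof}

\paragraph{Relationship with the proof in \cite{Pong13}.}
Both proofs start from the monotonicity of $\partial f$ and $\partial g$ and use the same seminorm.
The original proof bounds its decrease from below by five terms, through a chain of estimates with two auxiliary parameters.
Three of the terms measure $x^t-\bar x$, $\B(y^t-\bar y)$ and $\|y^t-\bar y\|_{\Sigma_g}$.
They are used first to bound the iterates, and again to obtain the convergence of the variables one at a time.
In between, a cluster point is identified by passing to the limit in the subdifferential inclusions.
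Inequality \eqref{lip} does all three jobs, and it comes from the strong convexity that is needed anyway to define the iterates.
The three terms can then be discarded, and the chain reduces to one completed square.

\paragraph{Relationship with forward-backward methods.}
When $\T=0$, the $z$-iterates are those of a relaxed forward-backward method. For that method the range $\gamma<2-\beta L/2$,
including $\beta$ up to $4/L$, is known; see \cite{AT22} and the references there.
For the PPG algorithm with $\gamma=1$, the first inequality in \eqref{descent} is also known; see, for instance, \cite[(5.10)]{DY26}.
The reduction in \cite{CCPV14,CKCH23} relies on a maximal monotone saddle operator, a change of metric,
the averagedness of the forward-backward map and the Krasnosel'ski\u{\i}--Mann theorem.
The proof of Theorem~\ref{thm:AMA} quotes none of these, and it is the same for singular and nonsingular $\T$ and for every admissible $\gamma$.

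\section{Concluding remarks}\label{sec:end}

The two hypotheses in the convergence theorem for the proximal AMA have separate roles. Condition (i) makes one iteration
Lipschitz from the seminorm to the norm, and condition (ii) makes the seminorm distance to each solution decrease.
Keeping them apart gives a short proof of Pong's convergence theorems on a larger parameter range.
We do not claim that this range is the largest possible.

\begin{thebibliography}{99}

\bibitem{AT22}
F. J. Arag\'on-Artacho and D. Torregrosa-Bel\'en.
\newblock A direct proof of convergence of Davis--Yin splitting algorithm allowing larger stepsizes.
\newblock arXiv:2108.01318 (2021).

\bibitem{BBCW19}
S. Bitterlich, R. I. Bo\c{t}, E. R. Csetnek and G. Wanka.
\newblock The proximal alternating minimization algorithm for two-block separable convex optimization problems with linear constraints.
\newblock arXiv:1806.00260 (2018).

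\bibitem{BCLN22}
K. Bredies, E. Chenchene, D. A. Lorenz and E. Naldi.
\newblock Degenerate preconditioned proximal point algorithms.
\newblock arXiv:2109.11481 (2021).

\bibitem{BR19}
L. Brice\~no-Arias and F. Rold\'an.
\newblock Primal-dual splittings as fixed point iterations in the range of linear operators.
\newblock arXiv:1910.02329 (2019).

\bibitem{CHZ13}
P. Chen, J. Huang and X. Zhang.
\newblock A primal-dual fixed point algorithm for convex separable minimization with applications to image restoration.
\newblock {\em Inverse Probl.} 29, 025011 (2013).

\bibitem{CCPV14}
P. L. Combettes, L. Condat, J.-C. Pesquet and B. C. V\~u.
\newblock A forward-backward view of some primal-dual optimization methods in image recovery.
\newblock {\em Proc. IEEE International Conference on Image Processing}, pp. 4141--4145 (2014).

\bibitem{CKCH23}
L. Condat, D. Kitahara, A. Contreras and A. Hirabayashi.
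\newblock Proximal splitting algorithms for convex optimization: a tour of recent advances, with new twists.
\newblock {\em SIAM Rev.} 65, pp. 375--435 (2023). arXiv:1912.00137.

\bibitem{DY26}
S. Dai and M. Yan.
\newblock Unified ergodic primal-dual gap rates with unhalved primal stepsizes.
\newblock arXiv:2606.21482 (2026).

\bibitem{DST15}
Y. Drori, S. Sabach and M. Teboulle.
\newblock A simple algorithm for a class of nonsmooth convex-concave saddle-point problems.
\newblock {\em Oper. Res. Lett.} 43, pp. 209--214 (2015).

\bibitem{LY21}
Z. Li and M. Yan.
\newblock New convergence analysis of a primal-dual algorithm with large stepsizes.
\newblock {\em Adv. Comput. Math.} 47 (2021). arXiv:1711.06785.

\bibitem{LV11}
I. Loris and C. Verhoeven.
\newblock On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty.
\newblock {\em Inverse Probl.} 27, 125007 (2011).

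\bibitem{Nes03}
Y. Nesterov.
\newblock {\em Introductory Lectures on Convex Optimization: A Basic Course}.
\newblock Kluwer Academic Publishers (2003).

\bibitem{Pong13}
T. K. Pong.
\newblock The proximal-proximal gradient algorithm.
\newblock arXiv:1305.4704, version dated August 23, 2013.

\bibitem{Roc70}
R. T. Rockafellar.
\newblock {\em Convex Analysis}.
\newblock Princeton University Press (1970).

\bibitem{RW98}
R. T. Rockafellar and R. J-B. Wets.
\newblock {\em Variational Analysis}.
\newblock Springer (1998).

\bibitem{Tse91}
P. Tseng.
\newblock Applications of a splitting algorithm to decomposition in convex programming and variational inequalities.
\newblock {\em SIAM J. Control Optim.} 29, pp. 119--138 (1991).

\bibitem{Xue21}
F. Xue.
\newblock A generalized forward-backward splitting operator: degenerate analysis and applications.
\newblock arXiv:2109.02064 (2021).

\end{thebibliography}
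\end{document}
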